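# A Short Derivation of the Efficient Influence Function for Event-Indexed Sequential Regressions in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Registry studies often ask what the risk of an outcome before time $\tau$ would be if treatment were given at every visit. Ohlendorff, Munch and Gerds express this risk through regressions indexed by event number, and their main theorem gives its efficient influence function under right-censoring. Their derivation differentiates the censoring hazard, its product integral and the nested regressions. We give a proof that differentiates no nuisance parameter and computes no projection. Each event contributes an integral of bounded residuals, and this integral has mean zero whatever weights are used. An exact formula for the difference between the risks under two laws follows, and dominated convergence then gives the theorem. The proof allows arbitrary event-time distributions and needs no uniform bound on the censoring hazards over the model. When the weights are square integrable, it covers all Hellinger differentiable paths.

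**Keywords** continuous-time causal inference · efficient influence function · right-censoring · self-consistency

## 1 Introduction

In health registries, treatment is reviewed at visits whose timing differs between patients, and follow-up is often cut short by censoring. Inference about a sustained treatment in such data commonly rests on the efficient influence function, which supplies both a bias correction and a standard error.

In discrete time, Bang & Robins (2005) construct doubly robust estimators from iterated regressions. Rytgaard et al. (2022) develop efficient estimation in continuous time. Ryalen et al. (2026) and Ohlendorff et al. (2026) study the potential-outcome interpretation of continuous-time estimands. Ohlendorff, Munch & Gerds (n.d.), henceforth *the source article*, run the regressions over event numbers. Their main result, Theorem 3, gives the efficient influence function in a form that involves only the censoring martingale.

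We know of two earlier routes to this formula. The source article (Appendix D) differentiates the censoring hazard along a path and applies the Hadamard derivative of the product integral (Gill & Johansen (1990)). It then differentiates each regression, exchanges integrals twice to recover the martingale, and solves a recursion for the derivatives. Rytgaard et al. (2022) project an initial gradient onto a tangent space, following van der Laan & Robins (2003). Converting their answer to the present form requires the long calculation in Appendix C of the source article. In related settings, Sandqvist (2024) uses a projection for censored processes, and Baer et al. (2025) treat a single event time with a general distribution.

Our proof rests on one observation: the contribution of an event is an integral of residuals bounded by one, and the censoring weights enter only through the integrating measure. We can therefore combine the residuals of a law $P'$ with the weights of $P$. This gives the difference between the two risks exactly. The derivative then requires only continuity of the regressions, which follows from the same identity.

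The ingredients have a history.

- That the residuals have mean zero is a form of the self-consistency equation of Efron (1967), with the imputation of Buckley & James (1979). Strawderman & Baer (2024) connect self-consistency with censoring weights.
- Equation (B.1) is a variant of an identity of Robins & Rotnitzky (1992).
- The exact difference formula expresses double robustness (Rubin & van der Laan (2007); Sandqvist (2024)) and is of the type studied by van der Laan (1995). Its telescoping form is familiar in discrete time (Luedtke et al. (2017)).
- Chen et al. (2026), building on Luedtke & Chung (2024), deduce pathwise differentiability from orthogonality under smoothness and Lipschitz conditions.

Our contribution is the residual argument that turns these ideas into a direct proof. None of the results just listed is assumed.

Section 2 fixes the notation and Section 3 defines the estimand. Section 4 relates it to the uncensored process. Section 5 states the main theorem and Section 6 discusses its scope. The proof of the main theorem is Appendix B, which does not depend on the other appendices.

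## 2 Setting and Notation

A subject contributes $O=(X_0,\dots,X_K)\sim P$, where $X_0=(L_0,A_0)$ and $X_k=(T_k,\Delta_k,L_k,A_k)$. The times $0=T_0<T_1<\cdots$ increase strictly while finite. The type $\Delta_k$ is $a$ (visit), $\ell$ (covariate update), $y$ (outcome), $d$ (competing event) or $c$ (censoring). After $y$, $d$ or $c$, all remaining times are infinite and the marks are empty. At most $K-1$ events have type $a$ or $\ell$. The treatment $A_k\in\{0,1\}$ changes only at visits, and the covariates $L_k$ lie in a standard Borel space.

Write $F_k=(X_0,\dots,X_k)=(H_k,A_k)$, so that $H_k$ is the history without the latest treatment. Let $\pi_k=P(A_k=1\mid H_k)$, and let $p_k$ be a regular conditional law of $X_k$ given $F_{k-1}$. We write $p_kf=\int f\,dp_k$ and $p_k[f;B]=\int_Bf\,dp_k$, suppressing the history. Expectation under $P$ is $\mathbb E$, and $0/0=0$.

Fix a horizon $\tau$, and put
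$$J_0=1,\qquad J_k=J_{k-1}\mathbb 1\{A_{k-1}=1,\ T_k<\tau,\ \Delta_k\in\{a,\ell\}\}.$$
Call $F_k$ *active* if $J_k=1$ and $A_k=1$. The subject is then still under observation and has always been treated. Given an active $F_{k-1}$, define
$$\Lambda_k^c(dt)=\frac{p_k(T_k\in dt,\Delta_k=c)}{p_k(T_k\ge t)},\qquad G_k(t)=\prod_{s\in(T_{k-1},t]}\bigl(1-\Lambda^c_k(ds)\bigr),\qquad S_k(t)=\frac{p_k(T_k>t)}{G_k(t)},$$
$$M_k^c(dt)=\mathbb 1\{T_k\in dt,\Delta_k=c\}-\mathbb 1\{T_k\ge t\}\Lambda_k^c(dt).$$
Of the product integral we use only its defining equation, in the two equivalent forms
$$G_k(dt)=-G_k(t-)\Lambda_k^c(dt),\qquad (1/G_k)(dt)=\Lambda_k^c(dt)/G_k(t).\tag{2.1}$$

**Positivity.** Every law in the model $\mathcal M$ satisfies the following for some $\eta>0$, which may depend on the law. Almost surely, $\pi_k>0$ when $J_k=1$, and $G_k(\tau)\ge\eta$ when $F_{k-1}$ is active.

The second requirement is condition 3 of Theorem 2 in the source article. The first is implicit in its change of measure. We fix versions for which both hold everywhere, by setting $\pi_k=1$ or $p_k(T_k=\infty)=1$ on the exceptional null sets.

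With $G_0\equiv1$, the weights are
$$W_{-1}=1,\qquad W_k=W_{k-1}\frac{J_k\mathbb 1\{A_k=1\}}{\pi_k\,G_k(T_k-)}.$$
Thus $W_k>0$ exactly when $F_k$ is active. Terms with weight zero are read as zero. Conditioning on $H_k$ gives, for bounded $f$,
$$\mathbb E[W_kf(F_k)]=\mathbb E\left[W_{k-1}\frac{J_kf(H_k,1)}{G_k(T_k-)}\right].\tag{2.2}$$
In particular, $\mathbb EW_k\le\eta^{-k}$. Moreover, a property that holds almost surely at active $F_k$ also holds almost surely at $(H_k,1)$ on $\{J_k=1\}$.

## 3 Estimand and iterative representation

Set $Q_K=0$. For $k=K,\dots,1$ and active $F_{k-1}$, define
$$Y_k=\mathbb 1\{T_k\le\tau,\Delta_k=y\}+J_kQ_k(H_k,1),\qquad Z_k=\frac{Y_k}{G_k(T_k-)},$$
$$Q_{k-1,u}=p_k[Z_k;T_k\le u],\qquad Q_{k-1}=Q_{k-1,\tau}.\tag{3.1}$$
Here $Q_k(H_k,1)$ is $Q_k$ evaluated with the latest treatment set to one. The estimand is
$$\Psi(P)=\mathbb E[Q_0(H_0,1)].$$
By the remark after (2.2), it does not depend on the versions chosen.

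This is the recursion (4.1)–(4.2) of the source article, where $G_k$, $Z_k$ and $Q_{k,u}$ are written $\tilde S^c$, $\bar Z^a_{k,\tau}(\tau)$ and $\bar Q^g_{k,\tau}(u)$. Its separate cases for visits and covariate updates merge here, because a covariate update after an active history has $A_k=1$ and $\pi_k=1$.

## 4 Censoring

The source article starts from an uncensored sequence $O^\circ\sim P^\circ$, whose quantities we mark with a circle. Thus $G_k^\circ=1$, and $S_k^\circ$ is the conditional survival function of $T^\circ_k$. The interventional risk is
$$\Psi^g_\tau=\sum_{k=1}^K\mathbb E_{P^\circ}\bigl[W^\circ_{k-1}\mathbb 1\{T_k^\circ\le\tau,\Delta^\circ_k=y\}\bigr].$$
The observation $O$ arises by censoring $O^\circ$ at a time $C>0$ that almost surely differs from every finite event time.

Let $m$ denote the mark of an event. Put $\Lambda^\circ_k(dt,dm)=p_k^\circ(dt,dm)/S_k^\circ(t-)$, with time marginal $\Lambda_k^\circ(dt)$. By the formula of Jacod (1975) (see also Last & Brandt (1995), Theorem 4.1.11), the counting measure $N$ of the uncensored events has the following compensator in its natural filtration, baseline included:
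$$\sum_k\mathbb 1\{T_{k-1}^\circ<t\le T_k^\circ\}\Lambda_k^\circ(dt,dm).\tag{4.1}$$

The next result restates what we need from Theorems 1 and 2 of the source article. Its only role is to show that our observed-data quantities are the ones in that article's formula.

**Theorem 1 (Identification):** Assume positivity and the following conditions.

1. On $(0,C]$, (4.1) remains the compensator of $N$ when the filtration is enlarged by the censoring process.
2. $\Lambda^c_k(dt)$ and $\Lambda^\circ_k(dt)$ have no common atom.

Then, almost surely along active histories and up to time $\tau$, we have $S_k=S_k^\circ$, $\pi_k=\pi_k^\circ$ and $Q_{k,u}=Q^\circ_{k,u}$. Moreover, $\Psi(P)=\Psi^g_\tau$.

*Proof:* See Section A.1. □

## 5 Inference

A *path* through $P$ with score $s$ is a family $P_\varepsilon\in\mathcal M$ that is Hellinger differentiable:
$$\int\Bigl(\varepsilon^{-1}\bigl(dP_\varepsilon^{1/2}-dP^{1/2}\bigr)-\tfrac12s\,dP^{1/2}\Bigr)^2\to0\qquad(\varepsilon\to0).$$
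We call it *bounded* if $dP_\varepsilon=(1+\varepsilon s_\varepsilon)dP$ with $s_\varepsilon$ uniformly bounded. In that case $s_\varepsilon\to s$ in probability. The source article works with bounded paths.

An influence function is an element of $L_0^2(P)$ whose inner product with the score gives the derivative of $\Psi$. It is efficient if it lies in the tangent space, the closed linear span of the scores (van der Vaart (1998), Chapter 25). The model is nonparametric at $P$ if this space is $L^2_0(P)$.

**Theorem 2 (Efficient influence function):** For $P\in\mathcal M$, let
$$\varphi^*=Q_0(H_0,1)-\Psi(P)+\sum_{k=1}^KW_{k-1}\left(Z_k-Q_{k-1}+\int_{(T_{k-1},\tau)}\frac{Q_{k-1}-Q_{k-1,u}}{G_k(u)\,S_k(u-)}\,M_k^c(du)\right).\tag{5.1}$$
Then $\mathbb E\varphi^*=0$, and
$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\Psi(P_\varepsilon)=\mathbb E[\varphi^*s]\tag{5.2}$$
holds

(i) along every bounded path;

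(ii) along every path, if $\mathbb EW_k^2<\infty$ for all $k$.

Consequently, if $\varphi^*$ is square integrable and $\mathcal M$ is nonparametric at $P$, then $\varphi^*$ is the efficient influence function.

*Proof:* See Section B.1. □

By Theorem 1, our (5.1) is the sum of Equations (5.1) and (5.2) of the source article, so part (i) gives its Theorem 3. Square integrability is part of the definition of an influence function there too, and it is automatic in case (ii). The hypothesis that the cumulative censoring hazards are bounded by a constant $C^*$ throughout $\mathcal M$ is not needed.

If such a bound is imposed, a law that attains it may have a tangent space smaller than $L_0^2(P)$. The source article does not discuss this case. The following supplement shows that the answer is unchanged.

**Theorem 3 (Restricted models):** Let $P$ be as in Theorem 1, with $\varphi^*\in L^2(P)$. Suppose that $\mathcal M$ contains every law that is equivalent to $P$ and has the same propensities and censoring hazards. Then $\varphi^*$ is the efficient influence function at $P$.

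*Proof:* See Section C.1. □

## 6 Discussion

The proof of Theorem 2 comes down to the identity
$$\Psi(P')-\Psi(P)=(P'-P)\sum_{k=0}^KW_{k-1}D'_k,$$
valid whenever the weights are $P'$-integrable. The functions $D'_k$ are bounded, are built from the regressions of $P'$, and reduce to the terms of (5.1) at $P'=P$. All inverse probabilities that multiply the residuals belong to the fixed law $P$. This is why no derivative of a hazard, product integral or regression is required. Atoms in the event times also need no separate treatment.

Some condition on the paths or the weights is necessary. Take $K=2$, $\tau=3$, $A_0=1$ and no censoring. Let a visit occur at $T_1\sim\mathrm{Unif}(0,1)$ with $\pi_1=T_1^2$, followed by a competing event at time 2. Then $\Psi(P)=0$ and $\varphi^*=0$. Under $P_\varepsilon$, replace the competing event by the outcome when $A_1=1$ and $T_1<|\varepsilon|$. This moves mass $|\varepsilon|^3/3$, so the path has score zero, yet $\Psi(P_\varepsilon)=|\varepsilon|$.

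We have not considered the behavior of particular estimators or the data-adaptive choice of $K$.

## Bibliography

Baer, B. R., Ertefaie, A., & Strawderman, R. L. (2025). On causal inference for the survivor function. arXiv:2507.16691.

Bang, H., & Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics*, 61(4), 962–973.

Buckley, J., & James, I. (1979). Linear regression with censored data. *Biometrika*, 66(3), 429–436.

Chen, Y., Kennedy, E. H., & Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 4, 831–853.

Gill, R. D., & Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *The Annals of Statistics*, 18(4), 1501–1555.

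Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 31, 235–253.

Last, G., & Brandt, A. (1995). *Marked Point Processes on the Real Line*. Springer.

Luedtke, A., & Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. *The Annals of Statistics*, 52(4).

Luedtke, A. R., Sofrygin, O., van der Laan, M. J., & Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Ohlendorff, J. S., Munch, A., & Gerds, T. A. (n.d.). Sequential regressions for efficient continuous-time causal inference with treatment-assigned-at-visit interventions. Manuscript.

Ohlendorff, J. S., Røysland, K., Munch, A., & Gerds, T. A. (2026). Identification of causal effects under treatment-assigned-at-visit interventions in continuous time. arXiv:2612.07370.

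Robins, J. M., & Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues* (pp. 297–331). Birkhäuser.

Rubin, D., & van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *The International Journal of Biostatistics*, 3(1).

Ryalen, P. C., Stensrud, M. J., & Røysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

Rytgaard, H. C., Gerds, T. A., & van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *The Annals of Statistics*, 50(5), 2469–2491.

Sandqvist, O. L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

Strawderman, R. L., & Baer, B. R. (2024). On the role of Volterra integral equations in self-consistent, product-limit, inverse probability of censoring weighted, and redistribution-to-the-right estimators for the survival function. *Lifetime Data Analysis*, 30(3).

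van der Laan, M. J. (1995). An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. *Bernoulli*, 1(4), 335–341.

van der Laan, M. J., & Robins, J. M. (2003). *Unified Methods for Censored Longitudinal Data and Causality*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## APPENDIX A

### A.1 Proof of Theorem 1

Let $f\ge0$ be supported on active histories and times $t\le\tau$. The function
$$\mathbb 1\{T_{k-1}^\circ<t\le T_k^\circ\wedge C\}\,f(F^\circ_{k-1},t,m)$$
is predictable in the enlarged filtration. By condition 1, its integrals against $N$ and against (4.1) have the same mean. Hence, for almost every active history and marks other than censoring,
$$p_k(dt,dm)=p_k(T_k\ge t)\,\Lambda_k^\circ(dt,dm).$$
It follows that $h(t)=p_k(T_k>t)$ solves
$$h(dt)=-h(t-)(\Lambda^\circ_k+\Lambda^c_k)(dt),\qquad h(T_{k-1})=1.$$
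By the product rule and condition 2, so does $S_k^\circ G_k$. The solution of this linear equation is unique as long as $\Lambda_k^\circ$ is finite. If $\Lambda_k^\circ$ becomes infinite, both nonincreasing functions have reached zero and stay there. Thus $S_k=S_k^\circ$, and for $t\le\tau$ and marks other than censoring,
$$p_k(dt,dm)=G_k(t-)\,p_k^\circ(dt,dm).\tag{A.1}$$

Since $\eta\le G_k\le1$, forward induction shows that the two laws of $F_k$ have the same null sets on $\{J_k=1\}$. The factor $G_k(t-)$ does not involve $A_k$, so $\pi_k=\pi_k^\circ$ there. It cancels the denominator of $Z_k$, so backward induction gives $Q_{k,u}=Q_{k,u}^\circ$ and $\Psi(P)=\Psi(P^\circ)$.

Finally, (2.2) and (3.1) under $P^\circ$ give $\Psi(P^\circ)=\mathbb E_{P^\circ}[W_0^\circ Q_0^\circ]$ and
$$\mathbb E_{P^\circ}[W^\circ_{k-1}Q^\circ_{k-1}]-\mathbb E_{P^\circ}[W_k^\circ Q_k^\circ]=\mathbb E_{P^\circ}\bigl[W_{k-1}^\circ\mathbb 1\{T^\circ_k\le\tau,\Delta^\circ_k=y\}\bigr].$$
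Summing over $k$ yields $\Psi(P^\circ)=\Psi^g_\tau$. □

## APPENDIX B

### B.1 Proof of Theorem 2

**Step 1: Residuals.** Fix $k\ge1$ and an active history $F_{k-1}$. Write $t_0=T_{k-1}$ and drop the index $k$. Let $U$ be a measurable function of the next event and $v$ a measurable function of time. Call $(U,v)$ *admissible* if both take values in $[0,1]$, $U=0$ when $\Delta=c$ or $T>\tau$, and $v=0$ on $[\tau,\infty]$. For such a pair and $t,u\in[t_0,\tau)$, put
$$R_t(U,v)=U\mathbb 1\{T>t\}+\bigl(\mathbb 1\{\Delta=c\}v(T)-v(t)\bigr)\mathbb 1\{T\ge t\},\qquad I_u(U,v)=\int R_t(U,v)\,w_u(dt),$$
where $w_u$ is the measure on $[u,\tau)$ with $w_u[u,t]=1/G(t)$. Then $|R_t|\le1$ and $|I_u|\le1/\eta$.

By (2.1), $w_u(dt)=\delta_u(dt)/G(u-)+\Lambda^c(dt)/G(t)$. Integrating the three terms of $R_t$ separately gives
$$I_u(U,v)=\frac{U\mathbb 1\{T>u\}}{G(T-)}-\frac{v(u)\mathbb 1\{T\ge u\}}{G(u-)}+\int_{[u,\tau)}\frac{v(t)}{G(t)}M^c(dt).\tag{B.1}$$
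The last term has $p$-mean zero by the definition of $\Lambda^c$, so
$$pI_u(U,v)=p\left[\frac U{G(T-)};T>u\right]-S(u-)v(u).\tag{B.2}$$

Define $V(t)=p[Z;T>t]/S(t-)$ for $t<\tau$, and $V=0$ on $[\tau,\infty]$. Lemma 1 below shows that $(Y,V)$ is admissible and that $pR_t(Y,V)=0$ for every $t$. Since $p[Z;T>t]=Q_{k-1}-Q_{k-1,t}$ and $V(t_0)=Q_{k-1}$, Equation (B.1) shows that
$$\varphi^*=\sum_{k=0}^KW_{k-1}D_k,\qquad D_0=Q_0(H_0,1)-\Psi(P),\qquad D_k=I_{t_0}(Y_k,V_k).$$

**Step 2: An exact difference.** Let $P'\in\mathcal M$, and mark its quantities with primes. Put $D_0'=Q_0'(H_0,1)-\Psi(P')$ and $D_k'=I_{t_0}(Y_k',V_k')$, where *the measures $w_u$ remain those of $P$*. Lemma 1 for $P'$ gives $p'R_t(Y',V')=0$, and hence $p'I_u(Y',V')=0$. Therefore
$$\mathbb E_{P'}[b\,D_k']=0\tag{B.3}$$
for every $P'$-integrable function $b$ of $F_{k-1}$ that vanishes on inactive histories. For $k=0$, this holds with $b$ constant. Taking $P'=P$ gives $\mathbb E\varphi^*=0$.

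Under $P$, Equation (B.2) and the definition of $V$ give
$$S(u-)\bigl(V'(u)-V(u)\bigr)=p\left[\frac{Y'-Y}{G(T-)};T>u\right]-pI_u(Y',V').\tag{B.4}$$
Take $u=t_0$, multiply by $W_{k-1}$, and take expectations. Since $Y_k'-Y_k=J_k(Q'_k-Q_k)(H_k,1)$, Equation (2.2) yields
$$\mathbb E[W_{k-1}(Q'_{k-1}-Q_{k-1})]=\mathbb E[W_k(Q_k'-Q_k)]-\mathbb E[W_{k-1}D_k'].$$
Also by (2.2), $\Psi(P')-\Psi(P)=\mathbb E[W_0(Q_0'-Q_0)]-\mathbb ED_0'$. As $Q_K'=Q_K=0$, these equations telescope to
$$\Psi(P')-\Psi(P)=-\sum_{k=0}^K\mathbb E[W_{k-1}D_k'].\tag{B.5}$$

**Step 3: Continuity.** Take $P'=P_\varepsilon$ on a path, and replace primes by the superscript $\varepsilon$. It suffices to obtain the limit (5.2) along some subsequence of any given sequence $\varepsilon\to0$.

Let $\nu$ and $\nu^\varepsilon$ be the two laws of $F_{k-1}$. In total variation norm,
$$\mathbb E\|p_k^\varepsilon-p_k\|\le\|\nu-\nu^\varepsilon\|+\|\nu^\varepsilon\otimes p_k^\varepsilon-\nu\otimes p_k\|\le2\|P_\varepsilon-P\|\to0.$$
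Pass to a subsequence along which $\|p_k^\varepsilon-p_k\|\to0$ almost surely for all $k$. Since $p^\varepsilon I_u(Y^\varepsilon,V^\varepsilon)=0$, Equation (B.4) gives
$$\sup_u\,S(u-)\,|V^\varepsilon(u)-V(u)|\le\eta^{-1}\bigl(p|Y^\varepsilon-Y|+\|p^\varepsilon-p\|\bigr).$$

Suppose that $Y_k^\varepsilon\to Y_k$ almost surely, which is trivial for $k=K$. The right side then tends to zero for almost every active history. Almost surely $S(u-)>0$ for all $u\le T$ in $[t_0,\tau)$, and the residuals involve $V^\varepsilon$ only at such points. Bounded convergence gives $D_k^\varepsilon\to D_k$ almost surely.

The case $u=t_0$ gives $Q_{k-1}^\varepsilon\to Q_{k-1}$. By the remark after (2.2), this also holds at $(H_{k-1},1)$, so the induction continues downward. At its end, $Q_0^\varepsilon(H_0,1)\to Q_0(H_0,1)$ boundedly. Together with $\|P_\varepsilon-P\|\to0$, this gives $D_0^\varepsilon\to D_0$.

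**Step 4: The limit.** For a bounded path, (B.3) and (B.5) give
$$\frac{\Psi(P_\varepsilon)-\Psi(P)}\varepsilon=\mathbb E\left[s_\varepsilon\sum_{k=0}^KW_{k-1}D_k^\varepsilon\right]\longrightarrow\mathbb E[s\varphi^*],$$
since the integrand converges in probability and is dominated by a multiple of $\sum_kW_{k-1}$. This proves (i). In a nonparametric model every element of $L_0^2(P)$ lies in the tangent space, so efficiency follows.

For the extension (ii), let $f_\varepsilon=\sum_k(W_{k-1}\wedge|\varepsilon|^{-1})D_k^\varepsilon$. We have
$$\mathbb E(W_k-|\varepsilon|^{-1})^+\le|\varepsilon|\,\mathbb E\bigl[W_k^2;W_k>|\varepsilon|^{-1}\bigr]=o(\varepsilon).$$
Thus (B.3) and (B.5) give $\Psi(P_\varepsilon)-\Psi(P)=(P_\varepsilon-P)f_\varepsilon+o(\varepsilon)$.

Take densities $\rho_\varepsilon,\rho$ with respect to a measure $\mu$ dominating $P$ and the sequence. Put $h_\varepsilon=(\sqrt{\rho_\varepsilon}-\sqrt\rho)/\varepsilon$, which tends to $s\sqrt\rho/2$ in $L^2(\mu)$. Then
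$$\varepsilon^{-1}(P_\varepsilon-P)f_\varepsilon=2\int f_\varepsilon\sqrt\rho\,h_\varepsilon\,d\mu+\int\varepsilon f_\varepsilon\,h_\varepsilon^2\,d\mu.$$
The first term tends to $\mathbb E[\varphi^*s]$, because $f_\varepsilon\to\varphi^*$ in $L^2(P)$. The second tends to zero, because $\varepsilon f_\varepsilon$ is uniformly bounded and tends to zero everywhere, while $h_\varepsilon^2$ converges in $L^1(\mu)$. □

**Lemma 1:** For every law in $\mathcal M$, every $k\ge1$ and every active history, $(Y,V)$ is admissible and $pR_t(Y,V)=0$ for all $t\in[t_0,\tau)$.

*Proof:* Suppose that $0\le Y_k\le1$, which holds for $k=K$. For $v=\mathbb 1_{[t_0,\tau)}$ we have $R_t(Y,v)\le0$, so (B.2) gives $p[Z;T>u]\le S(u-)$. Hence $0\le V\le1$, and in particular $0\le Q_{k-1}\le1$. Admissibility follows by backward induction.

The definition of $V$ says that $V(r)\,p(T\ge r)=G(r-)\,p[Z;T>r]$. Integrate this against $\Lambda^c(dr)$ over $[t,\tau)$, and apply (2.1) and Fubini's theorem:
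$$
\begin{aligned}
p[V(T);T\ge t,\Delta=c]&=-\int_{[t,\tau)}p[Z;T>r]\,G(dr)\\
&=p\bigl[Z\,(G(t-)-G(T-));T>t\bigr]\\
&=V(t)\,p(T\ge t)-p[Y;T>t].
\end{aligned}
$$
This is the assertion $pR_t(Y,V)=0$. □

## APPENDIX C

### C.1 Proof of Theorem 3

By (B.3), the terms $W_{k-1}D_k$ are the martingale increments of $\varphi^*$, so each lies in $L^2(P)$. Each is therefore the $L^2$ limit of $bD_k$, with $b=W_{k-1}\wedge n$ and $n\to\infty$. It suffices to show that the bounded path $dP_\varepsilon=(1+\varepsilon bD_k)dP$ stays in $\mathcal M$ for small $\varepsilon$.

For $k=0$, only the law of $L_0$ changes. For $k\ge1$, only $p_k$ changes, and $\pi_k$ is preserved because $D_k$ is a function of $H_k$. The censoring hazard at $t$ is multiplied by
$$\frac{1+\varepsilon bD(t,c)}{1+\varepsilon b\,p[D\mid T\ge t]},\tag{C.1}$$
where $D(t,c)$ is the value of $D=D_k$ when censoring occurs at $t$.

Write $I_t=I_t(Y,V)$ for $t<\tau$, and $I_t=0$ otherwise. By (B.1), on $\{T\ge t\}$,
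$$D=\kappa(t)+Z\mathbb 1\{T=t\}+I_t,$$
where $\kappa(t)$ depends only on $t$ and the history. The term $I_t$ has mean zero, and it vanishes on $\{T<t\}$ and on $\{T=t,\Delta=c\}$. By (A.1) and condition 2, $p[Z;T=t]=0$ for $\Lambda^c$-almost every $t$. For such $t$,
$$p[D\mid T\ge t]=\kappa(t)=D(t,c),$$
so (C.1) equals one. The path preserves the censoring hazards and hence lies in $\mathcal M$. Thus $\varphi^*$ belongs to the tangent space. □
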